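# Convex method with an excitation-independent guarantee for LTI plant identification under a bounded output disturbance

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single-input single-output linear time-invariant (LTI) plant of order $n$ is identified from a finite sampled record, when 1) the input need not be frequency-rich, 2) the initial conditions are unknown, 3) the output carries a disturbance of amplitude at most $\varepsilon$. The models that agree with such a record form a generally nonconvex set. It is enclosed in a convex set described by a semidefinite program of polynomial size, and the following properties are proved. 1) If the input changes its value $J$ times, the convex set lies between the convex hulls of the exact sets for the amplitudes $\varepsilon$ and $K\varepsilon$, where $K=O(n^{13/2}(J+1))$. A real model of order $n$ that fits the record within $O(K)\varepsilon$ is found in randomized polynomial time. 2) For an arbitrary input the same holds with $K=O(n^{5/2})$, if complex coefficients are admitted. 3) If the plant is stable and the record determines its denominator to a fixed relative accuracy at the amplitude $(6n+2)\varepsilon$, then every point of the convex set is a real stable model that fits within $(2n+1)\varepsilon$. The factors do not depend on the record length, the degree of excitation or the pole locations. The method works on a stored record, and in the first two cases the model may be unstable.

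## Introduction

Many process units follow a schedule of constant setpoints. All information about such a plant comes from a few transients, which start from an unknown state and are measured with an error. Therefore an identification method has to extract from a poor record about as much as that record contains.

In adaptive control this task is treated as a relaxation of the persistent excitation condition. Regressor extension [2, 3] and concurrent learning [4] retain the data of an initial interval and give exponential convergence. Glushchenko, Petrov and Lastochkin [1] add a decaying weight to the extension filter to stop the drift caused by a bounded output disturbance. Their ultimate error bound depends on the excitation degree of a regressor, which is formed by a filter and a weight chosen in advance. It does not show how far the estimate is from the best accuracy that the record permits.

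That accuracy is described by set-membership theory [5]. It is the size of the set of all models that reproduce the record within the disturbance bound. As the disturbance enters the regressor too, this set is generally nonconvex. Several ways to handle it are known.

The first is to bound the error of each regression equation separately [6]. This ignores the fact that neighbouring equations contain the same disturbance samples, and the resulting loss can grow in proportion to the record length (see the example below). Moment relaxations [7, 8] keep this dependence. They become exact as their order tends to infinity, but their size grows rapidly with that order. Linear programs give guaranteed bounds for multi-step predictors [9], which have many more parameters than the plant.

The closest relaxation to the one used here is due to Cifuentes [10]. It concerns the least-squares misfit and is proved to be exact for sufficiently small, instance-dependent noise. Megretski [11] obtains an order-dependent suboptimality bound for $H_\infty$ model reduction, where the frequency response is given. Sums of exponentials can be denoised without separation conditions [12, 13], but the result is not a model of the original order.

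To the best of my knowledge, no polynomial-time method has been shown to solve the amplitude-bounded output-error problem, at the original order, with a loss independent of the record length and the conditioning. Such a method is proposed in this paper. First, the regression is multiplied by the unknown denominator coefficients instead of the regressor. Then the resulting convex set is compared with the exact one. For a step-like input the comparison is made with real models and needs no assumption on excitation, stability or the signal-to-noise ratio.

Several tools are borrowed. The lifting is of the type used in [10, 14], Gaussian rounding follows [15], and Lemma 1 adapts the peak gain estimate of [16]. Lemma 2 uses an annihilating filter in the manner of Turán [17], and inverse branches away from critical values are used as in [18]. The new steps are the rounding of a matrix-valued disturbance in the uniform norm and the passage from complex to real models without an increase of the order.

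## Problem statement

Consider a plant of order at most $n$ with one input and one output. Its input is held constant between the sampling instants $t=0,\dots,N$, where $N\ge n\ge1$. By the Cayley–Hamilton theorem, for any initial state the real samples $u_t$, $y_t$ satisfy (1).

$$
\sum_{i=0}^n q_i^*x_{t-i}=\sum_{i=0}^n p_i^*u_{t-i}\quad(n\le t\le N),\qquad y_t=x_t+w_t,\quad |w_t|\le\varepsilon\quad(0\le t\le N). \tag{1}
$$

Here $q_0^*=1$, while $\theta^*=(q^*,p^*)$, $x$ and $w$ are unknown. The free values $x_0,\dots,x_{n-1}$ represent the initial conditions. Unmodelled dynamics may be included in $w$.

Let $z$ be the backward shift, $q(z)=\sum q_iz^i$, and let $\mathbb T$ be the unit circle. A model is stable if $q$ has no zeros in the closed unit disc. The Euclidean norm is denoted by $|\cdot|$, and $\|x\|=\max_t|x_t|$. All constants hidden in $O(\cdot)$ are absolute.

*Definition 1*: The misfit of a pair $\theta=(q,p)\in\mathbb C^{n+1}\times\mathbb C^{n+1}$ with $q\ne0$ is (2).

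$$
\mu(\theta)=\min\{\|y-x\|:\ q(z)x_t=p(z)u_t\ \text{ for } n\le t\le N\}. \tag{2}
$$

The misfit does not change when $\theta$ is multiplied by a nonzero number. For real $\theta$ the minimum is attained at a real $x$.

*Definition 2*: The feasible set $F(\varepsilon)$ consists of all real models, stable or not, with $q_0=1$ and $\mu(\theta)\le\varepsilon$. The set $F_{\mathbb C}(\varepsilon)$ is defined in the same way with complex coefficients.

*Definition 3*: The input has $J$ changes if $u_t\ne u_{t-1}$ for exactly $J$ indices $t\in\{1,\dots,N\}$. No dwell time is required.

*Remark 1*: Each model from $F(\varepsilon)$ could have produced the record. So, in any seminorm, the worst-case error of every estimator on this record is at least half of the diameter of $F(\varepsilon)$.

The aim is to obtain a method with the following properties:

– it gives guaranteed parameter bounds that are no wider than the exact bounds for a disturbance $K$ times larger;

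– it returns, in polynomial time, a model of order $n$ with misfit $O(K)\varepsilon$;

– the factor $K$ does not depend on $N$, on the excitation degree or on the plant parameters.

## Main results

Substitute $x=y-w$ into the model equation and multiply it by the column $q$. The result is linear in $X=qq^T$, $P=qp^T$ and $W_t=w_tX$. Now let $X$ and $W_0,\dots,W_N$ be arbitrary real symmetric matrices of size $n+1$, and let $P$ be an arbitrary real matrix of that size. With $\mathbf e_0,\dots,\mathbf e_n$ the coordinate vectors, the system (3) is obtained.

$$
\begin{cases}
\displaystyle\sum_{i=0}^n\,(y_{t-i}X-W_{t-i})\mathbf e_i=\sum_{i=0}^nu_{t-i}P\mathbf e_i, & n\le t\le N,\\[2mm]
-\varepsilon X\preceq W_t\preceq\varepsilon X, & 0\le t\le N,\\[1mm]
X\succeq0,\quad X_{00}=1.
\end{cases} \tag{3}
$$

It has $O(Nn^2)$ unknowns and $2N+3$ matrix inequalities of size $n+1$. The estimate and the set of all estimates are defined by (4).

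$$
\hat\theta=(X\mathbf e_0,\ P^T\mathbf e_0),\qquad \Theta(\varepsilon)=\{\hat\theta:\ (X,P,W)\text{ satisfies (3)}\}. \tag{4}
$$

The set $\Theta(\varepsilon)$ is convex, and the bounds of any linear function on it are values of semidefinite programs.

A solution of (3) also generates a family of models. Write $X=V^TV$, where $V$ has full row rank $\ell\le n+1$ and columns $v_0,\dots,v_n$. Then $|v_0|=1$, so $V$ has a real right inverse $R$ with $Rv_0=\mathbf e_0$. For $g\in\mathbb C^\ell$ the model (5) is introduced.

$$
\theta(g)=(XRg,\ P^TRg). \tag{5}
$$

In particular, $\theta(v_0)=\hat\theta$. The denominator of $\theta(g)$ is $q(z)=g^Tv(z)$, where $v(z)=\sum v_iz^i$.

The inequalities in (3) imply that $W_t$ vanishes on $\ker X$. Hence $W_t=V^T\Omega_tV$ with a symmetric $\Omega_t$ of spectral norm at most $\varepsilon$. The first line of (3) is multiplied by $(Rg)^T$ to obtain (6) for the model $(q,p)=\theta(g)$.

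$$
q(z)y_t-p(z)u_t=v(z)^T\xi_t\quad(n\le t\le N),\qquad \xi_t=\Omega_tg,\quad \|\xi\|\le\varepsilon|g|. \tag{6}
$$

Thus the disturbance passes through the vector filter $v(z)$ instead of $q(z)$. The loss of the method is the price of replacing one filter by the other.

The properties of (3)–(5) are stated in four theorems, which are proved in the Appendix. The first one is about an arbitrary input.

*Theorem 1.* There is $K_1=O(n^{5/2})$ such that for every real record and every $\varepsilon\ge0$:

1) $\operatorname{conv}F(\varepsilon)\subseteq\Theta(\varepsilon)$;

2) for every solution of (3) and a standard complex Gaussian vector $g$, the inequality $\mu(\theta(g))\le K_1\varepsilon$ holds with probability at least $0.95$;

3) every point of $\Theta(\varepsilon)$ is the midpoint of two models from $F_{\mathbb C}(K_1\varepsilon)$.

*Remark 2*: Let $\bar q$ denote the polynomial with conjugated coefficients. If $x$ is a trajectory of a complex model $(q,p)$, then $\operatorname{Re}x$ is a trajectory of the real model $(q\bar q,\operatorname{Re}(p\bar q))$. So the same misfit is attained by a real model of order $2n$.

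The second theorem is the main one. It shows that a step-like input requires neither complex coefficients nor a higher order.

*Theorem 2.* Let the input of a real record have $J$ changes. There is $K_2=O(n^{13/2}(J+1))$ such that for every $\varepsilon\ge0$:

1) for every solution of (3) and a standard real Gaussian vector $g$, the real model $\theta(g)$ satisfies $\mu(\theta(g))\le K_2\varepsilon$ with probability at least $0.85$;

2) every point of $\Theta(\varepsilon)$ is the midpoint of two models from $F(K_2\varepsilon)$. In particular, (7) holds.

$$
\operatorname{conv}F(\varepsilon)\subseteq\Theta(\varepsilon)\subseteq\operatorname{conv}F(K_2\varepsilon). \tag{7}
$$

*Remark 3*: Under (1), the inclusions (7) imply that the error of any $\hat\theta\in\Theta(\varepsilon)$, in any seminorm, is at most the diameter of $F(K_2\varepsilon)$. By *Remark* 1, this is at most twice the worst-case error, on the same record, of any estimator that is given the bound $K_2\varepsilon$. The statement applies to each linear combination of the parameters separately. So a combination that the record determines well is recovered well, even if other ones are not identifiable.

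The third theorem gives stability and a much smaller factor when the record determines the denominator. For a stable $q^*$, the quality of the record is measured by (8).

$$
S(\eta)=\sup_{(q,p)\in F(\eta)}\ \max_{z\in\mathbb T}\left|\frac{q(z)}{q^*(z)}-1\right|. \tag{8}
$$

*Theorem 3.* Let the input be arbitrary, let $\theta^*\in F(\varepsilon)$ be stable, and let $0<\delta\le1/2$. If $S\big((2+12n\delta)\varepsilon\big)<\delta/\sqrt2$, then every model in $\Theta(\varepsilon)$ is stable, and (9) holds.

$$
F(\varepsilon)\subseteq\Theta(\varepsilon)\subseteq F\big((1+4n\delta)\varepsilon\big). \tag{9}
$$

*Remark 4*: No convex hulls and no rounding appear in (9). For $\delta=1/2$ the condition is $S((6n+2)\varepsilon)<1/\sqrt8$, and the factor is $2n+1$. The factor tends to one as $n\delta\to0$. The condition involves only the exact feasible set, so it is a property of the record and the plant, not of the relaxation.

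The last theorem is about the computation. It does not require the disturbance bound to be known.

*Theorem 4.* Let the record and a tolerance $\tau>0$ be rational. Let $\varepsilon^*$ be the infimum of the misfit over real models of order $n$ with $q_0=1$, and let $\bar\varepsilon=\max(\varepsilon^*,\tau)$. In time polynomial in the bit length of the record and $\tau$:

1) a solution of (3) with some $\varepsilon\le4\bar\varepsilon$ is found deterministically;

2) with probability at least $3/4$, a real model of order $n$ with $q_0=1$ and misfit $O(n^{13/2}(J+1))\bar\varepsilon$ is found, where $J$ is the number of input changes;

3) with probability at least $3/4$, a complex model of order $n$ with $q_0=1$ and misfit $O(n^{5/2})\bar\varepsilon$ is found.

## On one aspect of practical implementation

The system (3) has no filter, memory factor or resetting rule to be tuned. New samples only add constraints. So, for a fixed valid bound $\varepsilon$, the sets $\Theta(\varepsilon)$ are nested as $N$ grows, and all of them contain $\theta^*$. The estimate cannot drift out of the set obtained after any initial interval, whatever the later input and admissible disturbance are.

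The misfit (2) of a given real model is the value of a linear program. Hence the rounding (5) can be repeated, and the best model can be kept. The price of these properties is that the record has to be stored.

## Analytical example

No simulation is reported in this paper. Instead, the method is compared with equation-wise bounding [6] on a record for which both can be analysed by hand.

Let $n=1$, $u=0$, $N\ge2$ and $y_t=a^t$ with $a=1-1/N$. This is a free transient observed over one time constant, and a larger $N$ means faster sampling. The trajectories of the model $q=1-\alpha z$ are $c\alpha^t$.

Suppose that such a trajectory has misfit at most $\eta\le1/20$. The samples $t=0,1,N$ and the inequality $a^N\ge1/4$ give (10).

$$
|c-1|\le\eta,\qquad\alpha>0,\qquad|c(\alpha/a)^N-1|\le4\eta. \tag{10}
$$

Hence $|N\ln(\alpha/a)|\le6\eta$ and $|\alpha-a|\le7\eta/N$. As $|1-az|\ge1/N$ on $\mathbb T$, it follows that $S(\eta)\le7\eta$.

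So *Theorem* 3 applies with $\delta=1/2$ for all $\varepsilon\le1/160$ and all $N$. Every model in $\Theta(\varepsilon)$ satisfies $|\alpha-a|\le21\varepsilon/N$.

The equation-wise conditions $|y_t-\alpha y_{t-1}|\le\varepsilon(1+|\alpha|)$ are met by every $\alpha$ with $|\alpha-a|\le\varepsilon$. The interval they give is wider by a factor of at least $N/21$.

## Conclusion

One semidefinite program has been shown to approximate the amplitude-bounded output-error identification problem without any excitation condition. For an input with $J$ changes it gives guaranteed parameter bounds and a real model of the original order, at the cost of a factor $O(n^{13/2}(J+1))$ in the disturbance amplitude. For an arbitrary input the factor is $O(n^{5/2})$ with complex coefficients.

The exponents are not claimed to be optimal, and stability of the model is proved only under the condition of *Theorem* 3. It remains open whether real models of order $n$ can be found in polynomial time with a factor independent of $J$. Multi-output plants and a recursive implementation are also left for further research.

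## APPENDIX

Three classical results are used.

– *Fejér–Riesz theorem.* A trigonometric polynomial of degree at most $n$ that is positive on $\mathbb T$ equals $|\Lambda|^2$ there, where the polynomial $\Lambda$ has degree at most $n$ and no zeros in the closed unit disc.

– *Rational Bernstein inequality* [19]. For such $\Lambda$, let $B(z)=z^n\bar\Lambda(1/z)/\Lambda(z)$. If $\deg\sigma\le n$, then $|(\sigma/\Lambda)'|\le|B'|\max_{\mathbb T}|\sigma/\Lambda|$ on $\mathbb T$. The case $\deg\Lambda<n$ is the limit in which some poles tend to infinity. As $B$ is a Blaschke product of degree $n$, the integral of $|B'|$ over $\mathbb T$ is $2\pi n$.

– *Koebe theorem.* If $\varphi$ is holomorphic and injective on the disc with centre $\zeta$ and radius $\gamma$, then its image contains the disc with centre $\varphi(\zeta)$ and radius $\gamma|\varphi'(\zeta)|/4$.

By (2), $\mu(q,p)\le\|\nu\|$ for every sequence $\nu$ that satisfies (A.1).

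$$
q(z)\nu_t=q(z)y_t-p(z)u_t,\qquad n\le t\le N. \tag{A.1}
$$

*Lemma 1.* Let $h=\sigma/q$, where $\sigma$ is a vector polynomial, $q$ is a scalar one, and both have degree at most $n$. Suppose that $|h|\le M$ on $\mathbb T$ after cancellation. Then the Laurent coefficients of $h$ on $\mathbb T$ satisfy $|h_0|\le M$ and $\sum_{k\ne0}|h_k|\le2nM$. Consequently, for every vector sequence $\xi_0,\dots,\xi_N$ there is $\nu$ with (A.2).

$$
q(z)\nu_t=\sigma(z)^T\xi_t\quad(n\le t\le N),\qquad\|\nu\|\le(|h_0|+2nM)\|\xi\|. \tag{A.2}
$$

*Proof.* Let $n_+$ count the poles of $h$ outside $\mathbb T$, including infinity, and let $n_-$ count those inside. Then $n_++n_-\le n$.

The Hankel operator $H=(h_{i+j+1})_{i,j\ge0}$ is a compression of the multiplication by $h$, so its norm is at most $M$. Its columns are shifts of one sequence, which obeys a scalar recurrence of order $n_+$. So its rank is at most $n_+$, and its trace norm is at most $n_+M$.

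The sum of the norms of the blocks on one diagonal has the form $\sum_i|\langle Ha_i,b_i\rangle|$ with orthonormal systems $a_i$ and $b_i$. Hence it does not exceed the trace norm. Two neighbouring diagonals contain all $h_k$ with $k\ge1$, so $\sum_{k\ge1}|h_k|\le2n_+M$. The negative indices are treated in the same way.

Finally, extend $\xi$ by zero and put $\nu_t=\sum_kh_k^T\xi_{t-k}$. The identity $qh=\sigma$ gives (A.2). ∎

**Theorem 1 proof.**

A model from $F(\varepsilon)$ with its disturbance $w$ gives the solution $X=qq^T$, $P=qp^T$, $W_t=w_tX$ of (3), for which $\hat\theta=(q,p)$. Together with convexity, this proves the first part.

To prove the second part, divide $v(z)$ by the greatest common divisor of its entries. The resulting polynomial $\tilde v$ does not vanish on $\mathbb T$. Choose $\Lambda$ with $|\Lambda|=|\tilde v|$ on $\mathbb T$ by the Fejér–Riesz theorem, and put $\phi(\omega)=\tilde v(e^{i\omega})/\Lambda(e^{i\omega})$. Then $|\phi|=1$. The Bernstein inequality, applied to $c^T\tilde v/\Lambda$ for all unit vectors $c$, gives (A.3).

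$$
\int_0^{2\pi}|\phi'(\omega)|\,d\omega\le2\pi n. \tag{A.3}
$$

Let $Y(\omega)=g^T\phi(\omega)$. For each $\omega$ it is a standard complex Gaussian variable, so $\Pr(|Y(\omega)|\le s)\le s^2$.

Write $\phi'=\beta\phi+\psi$, where $\psi$ is orthogonal to $\phi$. The number $\beta$ is purely imaginary, because $|\phi|=1$. So $Y'=\beta Y+g^T\psi$, and the derivative of $|Y|$ is bounded in modulus by $|g^T\psi|$ wherever $Y\ne0$. Moreover, for each $\omega$ the variable $g^T\psi$ is independent of $Y$, and $\mathbb E|g^T\psi|\le|\phi'|$.

If $|Y(0)|\ge2s$ and $\min|Y|\le s$, then $|Y|$ passes from $2s$ to $s$. In this case (A.4) holds.

$$
\int_0^{2\pi}\mathbf 1_{\{|Y|\le2s\}}\,|g^T\psi|\,d\omega\ge s. \tag{A.4}
$$

By independence and (A.3), the expectation of the left side is at most $8\pi ns^2$. The Markov inequality gives (A.5).

$$
\Pr(\min|Y|\le s)\le4s^2+8\pi ns. \tag{A.5}
$$

For $s=1/(1000n)$ the right side is less than $0.03$. In addition, $\Pr(|g|^2>50(n+1))\le0.02$.

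Outside these two events, $|v/q|=1/|Y|\le1000n$ on $\mathbb T$. Then (6), (A.1) and *Lemma* 1 give (A.6), which proves the second part.

$$
\mu(\theta(g))\le(2n+1)\cdot1000n\cdot\sqrt{50(n+1)}\;\varepsilon=K_1\varepsilon. \tag{A.6}
$$

To prove the third part, let $g'=2(v_0^Tg)v_0-g$. This is a real orthogonal transformation of $g$, so $g'$ has the same distribution as $g$. Therefore both $\theta(g)$ and $\theta(g')$ satisfy (A.6) with positive probability. Both have $q_0=v_0^Tg$, which is nonzero almost surely. By the linearity of (5), the normalized models satisfy (A.7).

$$
\frac12\left(\frac{\theta(g)}{v_0^Tg}+\frac{\theta(g')}{v_0^Tg}\right)=\theta(v_0)=\hat\theta. \tag{A.7}
$$

So *Theorem* 1 is proved.

**Theorem 2 proof.**

For a real $g$ the polynomial $q$ may have zeros on $\mathbb T$, and *Lemma* 1 is then not applicable. It will be shown that these zeros are not in resonance with the signal on which they act. Two lemmas are needed.

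*Lemma 2.* Let $\Pi\ne0$ be a polynomial of degree at most $m$, $m\ge1$. Let a sequence $f$ on an integer interval $I$ satisfy $\Pi(z)f_t=0$ whenever $[t-m,t]\subseteq I$. Let $\lambda\in\mathbb T$, $0<d\le2$, and suppose that all zeros of $\Pi$ are at distance at least $d$ from $\lambda$. Then (A.8) holds.

$$
\Big|\sum_{t\in I}\lambda^tf_t\Big|\le\frac{168\,m^2}{d}\,\|f\|. \tag{A.8}
$$

*Proof.* Replacing $f_t$ by $\lambda^tf_t$ and $\Pi(z)$ by $\Pi(\lambda z)$, one may assume $\lambda=1$.

Let $L=\lceil24m/d\rceil$ and $E(z)=L^{-1}\sum_{k=0}^{L-1}z^k$. For a zero $a$ of $\Pi$, put $E_a(z)=E(z)$ if $|a|\le1$, and $E_a(z)=E(1/z)$ otherwise. In the second case $|1-1/a|\ge d/(1+d)\ge d/3$. So in both cases $|E_a(a)|\le6/(Ld)\le1/(4m)$.

The Laurent polynomial (A.9) is introduced, where the zeros are taken with their multiplicities.

$$
G(z)=\prod_a\frac{E_a(z)-E_a(a)}{1-E_a(a)}=\sum_kG_kz^k. \tag{A.9}
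$$

It satisfies $G(1)=1$ and $\sum|G_k|\le\left(\frac{4m+1}{4m-1}\right)^m<2$. Both $G$ and $G/\Pi$ are Laurent polynomials with exponents in $[-mL,mL]$.

Let $T=m(L+1)\le28m^2/d$, and remove $T$ points from each end of $I$ to obtain the possibly empty interval $I'$. For $t\in I'$ the recurrence gives $G(z)f_t=0$. Hence (A.10) holds.

$$
\Big|\sum_{t\in I'}f_t\Big|=\Big|\sum_kG_k\sum_{t\in I'}(f_t-f_{t-k})\Big|\le\sum_k|G_k|\cdot2|k|\,\|f\|\le4T\|f\|. \tag{A.10}
$$

The removed points contribute at most $2T\|f\|$, and (A.8) follows. ∎

*Lemma 3.* Let the input of a real record have $J$ changes, and let a complex model $(q,p)$ with $q\ne0$ have misfit $\eta$. Let $\zeta$ be uniformly distributed on $\mathbb T$, and put $q_\zeta=\bar q-\zeta q$, $p_\zeta=\bar p-\zeta p$. Then $\mu(q_\zeta,p_\zeta)=O(n^4(J+1))\eta$ with probability at least $0.9$.

*Proof.* Let $x$ attain the minimum in (2), and put $f=x-\bar x$. As $y$ is real, $\|f\|\le2\eta$. As $u$ is real, $\bar x$ is a trajectory of $(\bar q,\bar p)$. This gives (A.11).

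$$
q_\zeta(z)x_t-p_\zeta(z)u_t=\bar q(z)f_t,\qquad n\le t\le N. \tag{A.11}
$$

So it is enough to find a small $\nu$ with $q_\zeta(z)\nu_t=\bar q(z)f_t$ for these $t$. Then $x-\nu$ is a trajectory of $(q_\zeta,p_\zeta)$.

Let $\Pi=(1-z)q\bar q$, and let $Z$ be the set of its zeros. For $t\ge2n+1$ the model equations give $\Pi(z)f_t=(\bar qp-q\bar p)(z)(1-z)u_t$. Hence, on each interval where $u$ is constant, $f$ satisfies the recurrence of *Lemma* 2 with $m=2n+1$.

*Choice of $\zeta$.* Let $b=\bar q/q$, which is a rational function of degree at most $n$. Form a set from its critical values, the values $b(a)$ for $a\in Z$, and $b(\infty)$. This set has at most $4n$ points.

A disc of radius $\gamma<1$ covers at most the fraction $\gamma/2$ of $\mathbb T$. So, for $\gamma=1/(20n)$, the point $\zeta$ is at distance at least $\gamma$ from this set with probability at least $0.9$. Such a $\zeta$ is fixed from now on.

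The solutions $\lambda_j$ of $b(z)=\zeta$ are finite and simple, and there are at most $n$ of them. With $\rho_j=1/b'(\lambda_j)$, the partial fraction expansion is (A.12).

$$
\frac{\bar q}{q_\zeta}=1+\frac{\zeta}{b-\zeta}=c_0+\zeta\sum_j\frac{\rho_j}{z-\lambda_j},\qquad|c_0|\le1+\frac1\gamma. \tag{A.12}
$$

If $b$ is constant, the sum is empty.

The open disc with centre $\zeta$ and radius $\gamma$ contains no critical value of $b$. So $b$ has an injective inverse branch on this disc that takes $\zeta$ to $\lambda_j$. Its derivative at $\zeta$ is $\rho_j$. It omits infinity and all points of $Z$, by the choice of $\zeta$. The Koebe theorem gives (A.13).

$$
|\rho_j|\le\frac{4d_j}{\gamma},\qquad d_j=\operatorname{dist}(\lambda_j,Z)>0. \tag{A.13}
$$

*First-order equations.* For $\lambda=\lambda_j$ consider the equation $(z-\lambda)r_t=f_t$, $1\le t\le N$. Its solution $r^{(j)}$ is chosen as (A.14).

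$$
r^{(j)}_t=-\sum_{k=1}^{t}\lambda^{k-1-t}f_k\quad\text{if }|\lambda|\ge1,\qquad r^{(j)}_t=\sum_{k=t+1}^{N}\lambda^{k-1-t}f_k\quad\text{if }|\lambda|<1. \tag{A.14}
$$

If $\big||\lambda|-1\big|\ge d_j/2$, the geometric series gives $\|r^{(j)}\|\le2\|f\|/d_j$.

Otherwise $\lambda\ne0$, because $1\in Z$. The distance from $\tilde\lambda=\lambda/|\lambda|$ to $Z$ then lies between $d_j/2$ and $2$. The weights $|\lambda|^{k-1-t}$ in (A.14) are monotone in $k$ and do not exceed one. By Abel summation, $\|r^{(j)}\|$ is at most the maximum of $|\sum_{k\in I}\tilde\lambda^kf_k|$ over intervals $I$. Each interval splits into at most $J+1$ intervals where $u$ is constant, and *Lemma* 2 applies to each of them.

So (A.15) holds in both cases.

$$
\|r^{(j)}\|=O\big(n^2(J+1)\big)\,\frac{\|f\|}{d_j}. \tag{A.15}
$$

*Construction of $\nu$.* Put $\nu=c_0f+\zeta\sum_j\rho_jr^{(j)}$. The polynomial $q_\zeta/(z-\lambda_j)$ has degree at most $n-1$. Hence $q_\zeta(z)r^{(j)}_t=\frac{q_\zeta}{z-\lambda_j}(z)f_t$ for $n\le t\le N$. Then (A.12) gives $q_\zeta(z)\nu_t=\bar q(z)f_t$.

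The distances $d_j$ cancel in the product of (A.13) and (A.15), and (A.16) is obtained.

$$
\|\nu\|\le\Big(1+\frac1\gamma+n\cdot\frac4\gamma\cdot O\big(n^2(J+1)\big)\Big)\,2\eta=O\big(n^4(J+1)\big)\,\eta. \tag{A.16}
$$

Finally, $\mu(q_\zeta,p_\zeta)\le\eta+\|\nu\|$. ∎

Now let $\tilde g$ be a standard complex Gaussian vector, and let $\chi$ be independent of it and uniform on $[0,2\pi)$. Then $g=\sqrt2\operatorname{Re}(e^{i\chi}\tilde g)$ is a standard real Gaussian vector. The map (5) is linear and has real coefficients, so (A.17) holds.

$$
\theta(g)=\frac{e^{-i\chi}}{\sqrt2}\Big(\overline{\theta(\tilde g)}-\zeta\,\theta(\tilde g)\Big),\qquad\zeta=-e^{2i\chi}. \tag{A.17}
$$

Here $\zeta$ is uniform on $\mathbb T$ and independent of $\tilde g$. By *Theorem* 1 and *Lemma* 3, $\mu(\theta(g))=O(n^4(J+1))K_1\varepsilon$ with probability at least $0.95\cdot0.9>0.85$. This proves the first part.

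This probability exceeds $1/2$. So the argument leading to (A.7) can be repeated with a real $g$, which proves the second part.

**Theorem 3 proof.**

Fix a solution of (3), and let $w^*$ be a disturbance of $\theta^*$ with $\|w^*\|\le\varepsilon$. The quantities (A.18) are introduced.

$$
\Delta(z)=v(z)-v_0q^*(z),\qquad M=\max_{\mathbb T}|\Delta/q^*|. \tag{A.18}
$$

Note that $\Delta(0)=0$. First it is shown that $M<\delta$.

Suppose that $M\ge\delta$, and let the maximum be attained at $z_0$. The real or the imaginary part of $\Delta(z_0)/q^*(z_0)$ has norm at least $M/\sqrt2$. Let $c$ be a real unit vector parallel to that part, with the sign chosen so that $c^Tv_0\ge0$.

Put $\kappa=\delta/M\le1$ and $\alpha=1-\kappa c^Tv_0\in[0,1]$. Consider the real model $(q,p)=\alpha\theta^*+\kappa\theta(c)$. Its denominator is $q=q^*+\kappa c^T\Delta$. So $q_0=1$, and (A.19) holds.

$$
\frac{\delta}{\sqrt2}\le\max_{\mathbb T}\left|\frac q{q^*}-1\right|\le\delta. \tag{A.19}
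$$

By the Rouché theorem, $q$ is stable. Take $\xi$ from (6) with $g=c$, and put $f=\alpha w^*+\kappa v_0^T\xi$, so that $\|f\|\le2\varepsilon$. For $n\le t\le N$ the residual of the model is (A.20).

$$
q(z)y-p(z)u=\alpha q^*(z)w^*+\kappa v(z)^T\xi=q(z)f+\kappa\Delta(z)^T(\xi-cf). \tag{A.20}
$$

The function $h=\kappa\Delta/q$ is holomorphic in the closed unit disc and vanishes at zero, so $h_0=0$. On $\mathbb T$ it is bounded by $\delta/(1-\delta)\le2\delta$. As $\|\xi-cf\|\le3\varepsilon$, *Lemma* 1 gives $\mu(q,p)\le(2+12n\delta)\varepsilon$. Together with (A.19), this contradicts the condition on $S$. Hence $M<\delta$.

Now consider $\hat\theta=(\hat q,\hat p)=\theta(v_0)$. Its denominator $\hat q=q^*+v_0^T\Delta$ is stable by the Rouché theorem. Moreover, $v=v_0\hat q+(I-v_0v_0^T)\Delta$. So (6) with $g=v_0$ takes the form (A.21), where $\|\xi\|\le\varepsilon$.

$$
\hat q(z)y-\hat p(z)u=\hat q(z)\,v_0^T\xi+\big[(I-v_0v_0^T)\Delta(z)\big]^T\xi. \tag{A.21}
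$$

The function $(I-v_0v_0^T)\Delta/\hat q$ again has $h_0=0$ and is bounded by $2\delta$ on $\mathbb T$. *Lemma* 1 gives $\mu(\hat\theta)\le(1+4n\delta)\varepsilon$. The left inclusion in (9) follows from *Theorem* 1, so *Theorem* 3 is proved.

**Theorem 4 proof.**

Below, "poly" denotes computable polynomial bounds in the bit length of the record and $\tau$.

First, the sensitivity of the misfit is estimated. Any $q\ne0$ can be written as $c\prod_{j=1}^n(\alpha_jz-\beta_j)$, where $\max(|\alpha_j|,|\beta_j|)=1$ and $|c|\ge2^{-n}\max|q_i|$. Each factor is inverted by a forward or backward recursion with gain at most $N$. So every equation $q(z)\nu_t=f_t$, $n\le t\le N$, has a solution with $\|\nu\|\le(2N)^n\|f\|/\max|q_i|$.

This bound is applied to the residual that the optimal trajectory of $\theta$ leaves in another model $\theta'=(q',p')$. The result is (A.22).

$$
\mu(\theta')\le\mu(\theta)+\frac{(n+1)(2N)^n\big(\|y\|+\mu(\theta)+\|u\|\big)}{\max|q'_i|}\,|\theta'-\theta|. \tag{A.22}
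$$

Let $\varepsilon=2^k\tau\le2^{\rm poly}$ and suppose that $F(\varepsilon)\ne\emptyset$. Take a model from this set with its trajectory $x$, and rescale the model so that $\max|q_i|=1$. Replace $p$ by the least-norm solution of $p(z)u_t=q(z)x_t$, $n\le t\le N$. The matrix of this linear system consists of input samples, so $|p|\le2^{\rm poly}$.

By (A.22), all real pairs within a distance $2^{-\rm poly}$ of this one have misfit at most $3\varepsilon/2$. Among them is a pair with $|q_0|\ge2^{-\rm poly}$ that lies in the concentric ball of half the radius. After normalization it gives a model $\theta^\circ$ with $|\theta^\circ|\le2^{\rm poly}$ and the following property. This model, and the $n$ models obtained by adding some fixed $\rho\in[2^{-\rm poly},1]$ to one of $q_1,\dots,q_n$, belong to $F(3\varepsilon/2)$.

Take the average of the $n+1$ corresponding solutions of (3). The $n+1$ denominator vectors have determinant $\rho^n$ and norms at most $2^{\rm poly}$. So the average has norm at most $2^{\rm poly}$ and satisfies (A.23).

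$$
X\succeq2^{-\rm poly}I,\qquad2\varepsilon X\pm W_t\succeq\tfrac12\varepsilon X. \tag{A.23}
$$

The equalities in (3) define a rational affine space. By (A.23), the solutions of (3) with the bound $2\varepsilon$ and $X\succ0$ contain a ball of radius $2^{-\rm poly}$ in this space. Definiteness of a rational matrix is tested, and a separating hyperplane is found, by Gaussian elimination. Hence the ellipsoid method [20] finds a rational solution with $X\succ0$ in polynomial time.

This procedure is run, with its polynomial time limit, for $k=0,1,\dots$ until it succeeds. It succeeds at the latest when $2^k\tau>\varepsilon^*$, and $\varepsilon^*\le\|y\|$. So there are polynomially many runs, and the final bound $2\varepsilon$ is at most $4\bar\varepsilon$. The first part is proved.

For the other two parts, the rounding (5) is applied with a real or complex Gaussian vector and $R=V^{-1}$. It succeeds with probability at least $0.85$, by *Theorems* 1 and 2. Except for an event of probability $0.02$, also $|q_0|\ge0.01$ and $|g|\le\rm poly$.

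The matrix $X$ is rational and positive definite, so $V$ and $V^{-1}$ have norms at most $2^{\rm poly}$ and can be computed to any polynomial number of bits. The vector $g$ can be sampled to this precision with failure probability at most $0.01$. By (A.22), such precision changes the misfit of the normalized model by at most $\tau$. The total success probability exceeds $3/4$, so *Theorem* 4 is proved.
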